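# Verification of Stochastic Systems over Long Horizons using Few Complete Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for verifying continuous state space Markov chains search for the initial state most likely to reach an unsafe set within $k$ steps. They simulate a complete execution for every sample. We ask how many of these executions need to be completed. Suppose that the safe states carry $r$ labels, and that the transition laws of two states with the same label overlap by at least $1/\tau$. We show that finding an $\varepsilon$-optimal state among $M$ initial states, with hitting probabilities at most $q$, takes
$$q\,\varepsilon^{-2}\min\{Mk,\;M\tau+rk\}$$
simulated transitions for $\varepsilon\le q/20$, and that this is tight up to logarithmic factors. The horizon is thus paid for per label rather than per initial state. For a continuous initial set with near-optimality dimension $d$ and a budget of $T$ transitions, we obtain regret $\tilde O((\tau/T)^{1/(d+2)}+\sqrt{rk/T})$. The previous rate, $(k/T)^{1/(d+2)}$, remains optimal for algorithms that observe only outcomes, and for parameter synthesis.

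## 1 Introduction

Black-box optimization algorithms from the bandit literature maximize a function through noisy samples. With $N$ samples, HOO [2], POO [3] and StroquOOL [4] have regret $\tilde O(N^{-1/(d+2)})$, each for its own version of the near-optimality dimension $d$. Musavi, Sun, Mitra, Dullerud and Shakkottai [1] apply a mini-batched variant, HOO-MB, to Markov chains; see also [5]. They treat verification and parameter synthesis as the same bandit problem, in which a sample is an execution of length $k$. A budget of $T$ calls to the simulator's transition function then gives regret $\tilde O((k/T)^{1/(d+2)})$.

In this paper we ask whether this reduction wastes transitions. In verification, all executions follow the same kernel after they start, so the tail of one might stand in for the tails of many others. In a continuous state space, however, executions need never meet. Merging nearby executions introduces a bias, and the usual error bounds for grid abstractions are proportional to $k$ times the cell diameter [6]. Exact merging by regeneration [7] uses transition densities, which a simulator does not supply.

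We show that a fixed, coarse labelling of the states is enough. It need not be refined as $k$ grows or $\varepsilon$ shrinks. There are three results.

1. We estimate the hitting probabilities of $M$ initial states to within $\varepsilon\le q$ using $\tilde O(q\varepsilon^{-2}(M\tau+rk))$ transitions (Theorem 1). The algorithm only starts executions, reads their labels, and decides when to stop them.
2. A tree search built on this estimator has a regret bound in which $k$ and $d$ appear in separate terms. It needs neither $\tau$ nor the smoothness parameters as inputs (Theorem 2).
3. Both bounds are optimal up to logarithms, even among algorithms that can simulate from arbitrary states. In the worst case, no saving is possible from outcomes alone, or in parameter synthesis (Theorem 3).

The algorithm learns a score, usually computable from a short prefix, whose mean from *every* candidate initial state is close to the hitting probability. It fits residuals on the labels seen at a few random times. The main new ingredient is an inequality showing that this procedure contracts the error in $L^p$ for large $p$, however small the overlap is (Lemma 1).

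Predicting long-term outcomes from short-term observations is the purpose of the surrogate index [8]. That method assumes that the observations mediate the whole effect, which our labels need not do. Surrogates are used in other bandit models in [9,10]. For finite chains, Cheikhi and Russo [11] quantify the benefit of pooling trajectories that meet, and Daca et al. [12] stop executions on detecting a bottom strongly connected component. RiteWeight [13] corrects the discretization error of stationary distributions using changing random partitions. Our partition is fixed and our times are random.

We borrow a fixed number of trajectories per bin from weighted ensemble simulation [14], damped residual fitting from boosting [15], and confidence intervals from repeated, nearly median-unbiased estimates from [16]. The tree search follows the depth-by-depth design of [4] and the parallel parameter search of [3].

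## 2 Model and problem statement

Following [1], a model consists of a measurable state space $\mathcal X$, transition kernels $P_\beta$ indexed by $\beta\in\mathcal B$, an initial set $\Theta$, and a measurable unsafe set $\mathcal U$. The kernels are unknown. A *transition* is one draw from $P_\beta(x,\cdot)$, and the cost of an algorithm is the number of transitions it uses.

We collapse $\mathcal U$ to one absorbing state $\dagger$. This changes no hitting probability and increases no total variation distance between the transition laws of safe states. The *outcome* of an execution $X_0,\dots,X_k$ is $Y=\mathbf 1\{X_k=\dagger\}$.

*Verification.* There is a single kernel $P$. We maximize $f(x)=\Pr(Y=1\mid X_0=x)$ over $x\in\Theta$. If an algorithm returns $\bar x$ after at most $T$ transitions, its regret is $S_T=f^*-f(\bar x)$, where $f^*=\sup_\Theta f$. A point with regret at most $\varepsilon$ is *$\varepsilon$-optimal*.

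*Parameter synthesis.* The initial state is fixed, and we maximize $f(\beta)=\Pr_\beta(Y=1)$ over $\mathcal B$.

For verification we are given a measurable labelling $\phi$ of the safe states by $\{1,\dots,r\}$. We set $\phi(\dagger)=0$.

**Assumption 1.** For some $\tau\ge1$, all states $x,x'$ with $\phi(x)=\phi(x')$ satisfy
$$\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le 1-1/\tau .$$
Equivalently, the measure $P(x,\cdot)\wedge P(x',\cdot)$ has mass at least $1/\tau$.

The chain need not mix, the labels need not form a Markov chain, and $f$ may vary by as much as $1-1/\tau$ within a label. Throughout, $C$ and $c_0$ denote positive absolute constants, $\tilde O$ hides logarithmic factors, and
$$\Gamma(M)=\min\{Mk,\;M\tau+rk\}.$$

### 2.1 A simple example

Let $X_{j+1}=F(X_j)+\sigma\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors, $F$ is an unknown $L$-Lipschitz map, and the safe set is bounded. The random motion model of [1] has $F(x)=x$. By Pinsker's inequality, the transition laws from safe states $x,x'$ are within $L|x-x'|/(2\sigma)$ in total variation. A grid with cells of diameter $\sigma/L$ therefore satisfies Assumption 1 with $\tau=2$. Its size $r$ depends on neither $k$ nor $\varepsilon$.

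Likewise, a finite labelling with $\tau=2$ exists for any kernel that is continuous in total variation on a compact metric safe set.

## 3 Verification with truncated executions

### 3.1 Evaluating many initial states together

Let $A\subseteq\Theta$ be finite. Algorithm 1 builds functions $Z_t,\dots,Z_0$ of an execution, working backward in time. To *complete* an execution is to continue it to time $k$.

> **Algorithm 1: Sweep**$(A,n,p,\tau)$
>
> 1. Set $M=|A|$, $\alpha=1/(10p)$, $t=\lceil15\tau p^2\rceil$, $\ell=32p^2$ and $Z_t=0$.
> 2. For $j=t-1,\dots,0$:
>    - (a) If fewer than $\ell$ checkpoints have been chosen, make $j$ a *checkpoint* with probability $1/\tau$. If $j$ is not a checkpoint, set $Z_j=Z_{j+1}$ and skip (b)–(d).
>    - (b) Simulate $nM$ new executions to time $j$, from independent uniform states in $A$. Let $\mathcal C_j$ be the set of labels shown at time $j$ by at least $n$ of them.
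>    - (c) For each $c\in\mathcal C_j$, complete the first $n$ executions showing $c$. Let $g_j(c)$ be their average of $Y-Z_{j+1}$.
>    - (d) Define $Z_j=Z_{j+1}+\alpha g_j(\phi(X_j))$ if $\phi(X_j)\in\mathcal C_j$, and $Z_j=Y$ otherwise.
> 3. From each $x\in A$, simulate $n$ new executions to time $t$. Complete those with $\phi(X_j)\notin\mathcal C_j$ at some checkpoint. Let $\tilde f(x)$ be the average of $Z_0$ over all $n$.
> 4. Return $\tilde f$, clipped to $[0,1]$.
>
> Abort and return zeros if the cost would exceed $100n[(\ell+1)Mt+2\ell(r+1)k]$.

Step 3 is possible because $Z_0$ depends only on the labels at checkpoints, unless one of those labels lies outside its set $\mathcal C_j$. Algorithm 2 repeats the sweep and accepts the estimates on which the repetitions agree best.

> **Algorithm 2: Evaluate**$(A,n,\tau,\delta)$
>
> 1. Set $M=|A|$ and $K=4\lceil6\ln(6M/\delta)\rceil$. Let $p$ be the least even integer at least $\max\{12,\log_2(Mn)\}$.
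> 2. If $M\le r$ or $k\le\lceil15\tau p^2\rceil$, return the average outcome of $nK$ complete executions from each state.
> 3. Otherwise, while $A$ is nonempty:
>    - (a) Run $K$ independent copies of Sweep$(A,n,p,\tau)$.
>    - (b) For each $x\in A$, let $l_x$ and $u_x$ be its $(K/4)$-th smallest and $(K/4)$-th largest estimates.
>    - (c) For the $\lceil|A|/2\rceil$ states with smallest $u_x-l_x$, output $\hat f(x)=(l_x+u_x)/2$ and remove $x$ from $A$.

**Theorem 1.** *Under Assumption 1, Algorithm 2 uses at most $Cn\,\Gamma(M)\,p^5\log(2M/\delta)$ transitions. With probability at least $1-\delta$, its estimates satisfy*
$$\max_{x\in A}|\hat f(x)-f(x)|\le C\Big(\sqrt{q/n}+p^3/n\Big),\qquad q=\max_{x\in A}f(x).$$
*In particular, accuracy $\varepsilon$ costs $\tilde O((q+\varepsilon)\varepsilon^{-2}\,\Gamma(M))$ transitions.*

*Proof (sketch; the full proof is in Appendices A and B).* Let $e_j(x)$ be the mean of $Y-Z_j$ given $X_j=x$, and track the $p$-th moment of $e_j(X_j)$. If the error varies within a label, overlap makes one step of the kernel reduce this moment. If the error is nearly constant within a label, a checkpoint reduces it. The damping $\alpha\asymp1/p$ keeps a checkpoint from undoing the first kind of progress.

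The moment therefore contracts by $1-1/(15\tau)$ per step, in expectation and up to sampling error. Since $p\ge\log_2M$, it controls the error at every initial state. The estimation error is then an average of conditionally independent centered terms, plus a remainder of order $p^3/n$. Hence each interval $[l_x,u_x]$ nearly covers $f(x)$. An $L^2$ calculation shows that half of these intervals are short. ∎

### 3.2 Tree search and regret bound

Fix a binary hierarchical partition of $\Theta$ into nonempty measurable cells, with a representative point in each cell. We use the smoothness condition of [3], which is weaker than that of [1].

**Assumption 2.** The function $f$ has a maximizer $x^*$. There are $\nu>0$, $\rho\in(0,1)$, $B\ge1$ and $d\ge0$ such that, at every depth $h\ge0$:

- $f\ge f^*-\nu\rho^h$ on the cell containing $x^*$;
- at most $B\rho^{-dh}$ cells contain a $2\nu\rho^h$-optimal point.

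> **Algorithm 3: Search**$(T)$
>
> 1. For each of the $G=(1+\lceil\log_2T\rceil)^4$ tuples $(W,H,n,\tau')$ with entries in $\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, run the following instance. Discard it if its cost would exceed $T/(2G)$.
>    - Start with the root active. At each depth $h=0,\dots,H$, apply Evaluate with parameters $(n,\tau',T^{-3})$ to the active representatives. The children of the $W$ best cells (all cells, if there are fewer) form the next active set.
>    - Propose the representative with the largest estimate over all depths.
> 2. Run $\lfloor T/(2Gk)\rfloor$ complete executions from each proposal. Return the proposal with the largest average outcome, together with that average. If there are no proposals or no samples, return any point.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For $0<\varepsilon\le\min\{1,\nu\}$, put*
$$W_\varepsilon=\lceil B(2\nu/\varepsilon)^d\rceil,\qquad H_\varepsilon=\left\lceil\frac{\log(2\nu/\varepsilon)}{\log(1/\rho)}\right\rceil .$$
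*If $T\ge5$ and*
$$T\ \ge\ C\,H_\varepsilon\,\frac{f^*+\varepsilon}{\varepsilon^2}\,\Gamma(W_\varepsilon)\log^{13}T,\tag{1}$$
*then with probability at least $1-1/T$, Algorithm 3 has $S_T\le2\varepsilon$ and reports $f^*$ to within $2\varepsilon$. Consequently, for fixed $\nu,\rho,B,d$,*
$$\mathbb E[S_T]=\tilde O\left(\min\left\{\Big(\frac kT\Big)^{\frac1{d+2}},\ \Big(\frac\tau T\Big)^{\frac1{d+2}}+\sqrt{\frac{rk}{T}}\right\}\right).\tag{2}$$

*Proof.* Consider the instance obtained by rounding
$$W_\varepsilon,\qquad H_\varepsilon,\qquad C'(f^*+\varepsilon)\varepsilon^{-2}\log^3T,\qquad\min\{\tau,k\}$$
up to powers of two, where $C'$ is a large absolute constant. This instance is on the list by (1), since $\Gamma(W)\ge\max\{W,k\}$. If $\tau\le k$, Assumption 1 holds with $\tau'$. Otherwise Evaluate uses complete executions and needs no assumption.

Every call has $p=O(\log T)$. By Theorem 1, a call costs $O((f^*+\varepsilon)\varepsilon^{-2}\Gamma(W_\varepsilon)\log^9T)$, so the instance is not discarded. With probability at least $1-(H+1)T^{-3}\ge1-1/(2T)$, all its estimates are accurate to $\varepsilon/4$.

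On this event, suppose that the cell of $x^*$ is active at a depth $h<H_\varepsilon$. Then $\nu\rho^h>\varepsilon/2$. Every cell ranked at least as high has a representative of value at least $f^*-\nu\rho^h-\varepsilon/2\ge f^*-2\nu\rho^h$. There are at most $B\rho^{-dh}\le W_\varepsilon$ such cells, so the cell of $x^*$ is expanded. By induction, an $\varepsilon/2$-optimal representative is evaluated at depth $H_\varepsilon$, and the proposal is $\varepsilon$-optimal.

By (1) and Bernstein's inequality, all averages in step 2 are accurate to $\varepsilon/2$ with probability at least $1-1/(2T)$. This proves the first claim. Solving (1) for $\varepsilon$ gives (2), because $f^*\le1$ and $S_T\le\min\{1,\nu\}$ always. ∎

### 3.3 Discussion of the parameters

In the example of Section 2.1, $f$ is Lipschitz on the safe set, uniformly in $k$. On a $d$-dimensional cube of safe initial states, Assumption 2 therefore holds for cyclic bisection, with constants independent of $k$. The cost of accuracy $\varepsilon$ falls from $\tilde O(k\,\varepsilon^{-(d+2)})$ to
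$$\tilde O\big(\varepsilon^{-(d+2)}+k\,\varepsilon^{-2}\big).$$
The second term has the order of Monte Carlo estimation at a single initial state.

There is a gain only when $\tau\ll k$ and $r\ll W_\varepsilon$. The number of labels can be exponential in the state dimension. Assumption 1 also fails when infinitely many states have mutually singular transition laws, as can happen with purely discrete noise. We have not optimized constants or logarithms, and we report no experiments.

## 4 Lower bounds and comparison with bandit algorithms

Call an algorithm *outcome-only* if it starts executions in $\Theta$, advances or abandons them as it wishes, and learns only whether each has hit $\mathcal U$ so far. This class contains the algorithms of [1–4] applied to the outcome $Y$. It also contains multi-fidelity methods, such as [17], when a shorter horizon serves as the lower fidelity.

**Theorem 3.** *Let $M,k,\tau\ge2$, $r\ge3$, $q\le1$ and $0<\varepsilon\le q/20$. Partition the search domain into nonempty measurable blocks $I_1,\dots,I_M$. Consider the models whose kernels satisfy Assumption 1 and whose objective is at most $q$, is constant on each block, and varies by at most $5\varepsilon$. Suppose that on each such model an algorithm uses at most $T$ transitions and returns an $\varepsilon$-optimal point with probability at least $4/5$.*

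*(a) For verification, $T\ge c_0\,q\varepsilon^{-2}\Gamma(M)$, even if the algorithm can draw a transition from any state and see the successor.*

*(b) For outcome-only verification, $T\ge c_0\,q\varepsilon^{-2}Mk$.*

*(c) For parameter synthesis, $T\ge c_0\,q\varepsilon^{-2}Mk$, even with the access in (a) and only one safe state.*

*Proof.* Put $a=5\varepsilon$, $\theta_-=q/2$ and $\theta_+=q/2+a\le3q/4$. In each construction below, model $i\ge1$ has $\theta(x)=\theta_+$ on $I_i$ and $\theta(x)=\theta_-$ elsewhere. Model $0$ has $\theta\equiv\theta_-$. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, so for $\mu\ge1$,
$$\mathrm{kl}(\theta_-/\mu,\theta_+/\mu)\le\frac{a^2}{\mu\,\theta_+(1-\theta_+)}\le\frac{8a^2}{q\mu}.\tag{3}$$

We use the testing argument of [18]. Suppose that only points of $I_i$ are $\varepsilon$-optimal in model $i$, and that each transition is charged to at most one block. Suppose also that the conditional laws of the resulting observation in models $0$ and $i$ agree unless it is charged to $I_i$, in which case their divergence is at most $8a^2/(q\mu)$. The chain rule, Pinsker's inequality and Jensen's inequality give
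$$\frac45\le\frac1M\sum_{i=1}^M\Pr\nolimits_i(\bar x\in I_i)\le\frac1M+\sqrt{\frac{4a^2T}{q\mu M}} .$$
Hence
$$T=\Omega(q\varepsilon^{-2}\mu M).\tag{4}$$
Below, $s$ is a safe absorbing state outside $\Theta$.

(a) Let $\mu=\min\{\tau/2,k\}$. A state $x\in\Theta$ stays in place with probability $1-1/\mu$. Otherwise it moves to $\dagger$ with probability $\theta(x)$ and to $s$ with probability $1-\theta(x)$. Give $\Theta$ one label and $s$ another. The overlap within $\Theta$ is at least $(1-a)/\mu\ge1/\tau$. We have $f(x)=\theta(x)(1-(1-1/\mu)^k)$, so the gap between $I_i$ and its complement lies in $[a/2,a]$. A transition from $I_i$ has divergence $\mathrm{kl}(\theta_-,\theta_+)/\mu$, and (4) applies.

For a second construction, merge the blocks into $\min\{M,r\}$ larger blocks, and use these as the $I_i$ and as the labels. A state $x$ moves to $\dagger$ with probability $\theta(x)/k$, and otherwise to a fixed point of its own block. Then $f=1-(1-\theta/k)^k\le\theta$. The derivative in $\theta$ lies in $[1/4,1]$ for $\theta\le3/4$, so the gap lies in $[a/4,a]$ and exceeds $\varepsilon$. By (3), the bound (4) applies with $\mu=k$ and $\min\{M,r\}$ blocks. Part (a) follows because
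$$\max\big\{M\min\{\tau/2,k\},\ k\min\{M,r\}\big\}\ge\Gamma(M)/3 .$$

(b) A state $x\in\Theta$ moves to a new safe state $z$ with probability $\theta(x)$, and otherwise to $s$. The state $z$ moves to $\dagger$ with probability $1/k$, and otherwise stays. Use the labels $\Theta,\{s\},\{z\}$. Here $f=\theta\,(1-(1-1/k)^{k-1})$, so the gap lies in $[a/2,a]$.

Charge each transition to the block where its execution started. The first step reveals nothing. After surviving $j\ge1$ steps, an execution hits $\dagger$ at the next step with probability $\psi(\theta)/k$, where
$$\psi(\theta)=\frac{\theta y}{\theta y+1-\theta},\qquad y=(1-1/k)^{j-1}.$$
Write $\psi_\pm=\psi(\theta_\pm)$. The divergence is at most
$$\frac{(\psi_+-\psi_-)^2}{k\,\psi_+(1-\psi_+)}=\frac{a^2}{k\,\theta_+(1-\theta_+)}\cdot\frac{y}{(\theta_-y+1-\theta_-)^2}\le\frac{8a^2}{qk},$$
since $\theta_-y+1-\theta_-\ge(1+y)/2\ge\sqrt y$. Apply (4) with $\mu=k$.

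(c) Let the only safe state move to $\dagger$ with probability $\theta(\beta)/k$. The objective and the divergence are as in the second construction of (a), now with all $M$ blocks. ∎

With singleton blocks, part (a) matches Theorem 1. For Theorem 2, let $d>0$, $\rho=2^{-1/d}$, $B=1$ and $\varepsilon\le\min\{\nu\rho/5,q/20\}$. Take as blocks the cells at the largest depth $h$ with $\nu\rho^h\ge5\varepsilon$. Every objective in Theorem 3 then satisfies Assumption 2, and $M=2^h\ge\frac12(\nu/5\varepsilon)^d$.

Thus (1) and (2) are tight up to logarithms for every $d>0$. By (b) and (c), the rate $(k/T)^{1/(d+2)}$ cannot be improved for outcome-only verification or for parameter synthesis.

## 5 Conclusions

Under a local overlap condition, we determined the number of transitions needed for verification up to logarithmic factors. The cost of searching the initial set adds to the cost of the horizon. In parameter synthesis the two costs multiply, because a parameter acts at every step while an initial state acts once. Extending the result to singular kernels, and finding practical constants, remain open.

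## A Appendix: Proof of Theorem 1

We first analyze one sweep on a set $A$ of size $M$, with $f\le q$ on $A$. We assume that $t\le k$, that $p\ge12$ is even, and that $Mn\le2^p$. Then $t/\tau\le16p^2\le2^p$, so
$$M^{1/p}\le2,\qquad (Mt/\tau)^{1/p}\le4 .$$
All random variables below refer to the sweep run without its abort rule.

**Notation.** Let $Q$ be the law of an execution from a uniform state in $A$, and write $QF$ for the integral of $F$. Let $Q_x$ and $Q_{j,c}$ be $Q$ conditioned on $X_0=x$ and on $\phi(X_j)=c$, respectively. Put $\lambda_j(c)=Q(\phi(X_j)=c)$. Labels with $\lambda_j(c)=0$ are ignored.

Let $\hat Q_{j,c}$ and $\hat Q_x$ be the empirical laws of the $n$ executions used in steps 2(c) and 3. For the analysis, imagine all executions in step 3 completed. The symbols $\mathbb E$, $\Pr$ and $\|\cdot\|_p$ refer to the randomness of the algorithm, while $\|\cdot\|_\infty$ is a supremum over executions or labels.

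Let $\mathcal G_j$ be the $\sigma$-algebra generated by iterations $t-1,\dots,j$. Let $\chi_j$ indicate that fewer than $\ell$ checkpoints exceed $j$. It is $\mathcal G_{j+1}$-measurable, and $j$ is a checkpoint with conditional probability $\chi_j/\tau$. By Chebyshev's inequality,
$$\Pr(\chi_0=0)\le\Pr(\mathrm{Bin}(t,1/\tau)\ge32p^2)\le1/(16p^2)<0.001 .\tag{5}$$

The *design* consists of the checkpoints and the labels inspected in step 2(b). Given the design, the executions defining all the $\hat Q_{j,c}$ and $\hat Q_x$ are independent, with laws $Q_{j,c}$ and $Q_x$.

**Cost.** Given $\mathcal G_{j+1}$ and that $j$ is a checkpoint, the count $N_c$ of label $c$ is $\mathrm{Bin}(nM,\lambda_j(c))$. Under this conditioning,
$$\Pr(c\in\mathcal C_j)\le M\lambda_j(c),\qquad \Pr(c\notin\mathcal C_j)\le\mathbb E\frac{n}{1+N_c}\le\frac1{M\lambda_j(c)} .\tag{6}$$
By the second bound, the expected number of completions in step 3 is at most $nM\cdot(t/\tau)\cdot(r+1)/M\le\ell n(r+1)$. Step 2 completes at most $\ell n(r+1)$ executions, and all prefixes together cost at most $(\ell+1)nMt$. By Markov's inequality, the abort rule fires with probability at most $0.01$.

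**Stability.** The following inequality, proved in Appendix B, is the only use of Assumption 1.

**Lemma 1.** *Let $p\ge2$ be even and $\alpha=1/(10p)$. Let $\pi$ be a probability measure on the states with one label, and let $e$ be bounded and measurable. Put $v=Pe$, $m=\pi v$, $V=\pi(v^p)$ and $\Phi=\pi P(e^p)$. Then $V\le\Phi$, and for every real $w$,*
$$\pi\big[(v-\alpha(m+w))^p\big]\le\tfrac{14}{15}\big(V+\tau(\Phi-V)\big)+(4w)^p .$$

A *perturbation* is a bounded array $w=(w_j(c))$ such that $w_j$ is $\mathcal G_j$-measurable, and $w_j(c)=0$ unless $j$ is a checkpoint and $c\in\mathcal C_j$. Its size is
$$[w]=\Big(\mathbb E\sum_j\|w_j\|_\infty^p\Big)^{1/p}.$$
For $y\in\{0,1\}$, define functions $D_j=D_j[y,w]$ of an execution as follows. Set $D_t=yY$. Set $D_j=D_{j+1}$ if $j$ is not a checkpoint. At a checkpoint, writing $c=\phi(X_j)$, set
$$D_j=\mathbf 1\{c\in\mathcal C_j\}\big(D_{j+1}-\alpha\,Q_{j,c}D_{j+1}-\alpha w_j(c)\big).\tag{7}$$
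For a fixed design, $D[y,w]$ is linear in $(y,w)$. For any sequence of functions $F=(F_j)$, write $R(F)=\max_j\|F_j\|_\infty$.

**Lemma 2.** *For every perturbation $w$ and every $x\in A$:*

*(i) $\|Q_xD_0[0,w]\|_p\le8[w]$;*

*(ii) $\|\chi_0\,Q_xD_0[1,0]\|_p\le2/n$;*

*(iii) $\|R(D[y,w])\|_p\le55p\,(y+[w])$.*

*Proof.* The function $D_j$ depends only on $X_j,\dots,X_k$. Let $e_j(x)$ be its mean for the chain started from $x$ at time $j$. Put
$$\Phi_j=Q[e_j(X_j)^p],\qquad v=Pe_{j+1},\qquad V=Q[v(X_j)^p],\qquad m_j(c)=Q_{j,c}D_{j+1}.$$
By the Markov property, $m_j(c)=Q_{j,c}[v(X_j)]$.

If $j$ is not a checkpoint, then $\Phi_j=V\le\Phi_{j+1}$. At a checkpoint, $e_j=v-\alpha(m_j(c)+w_j(c))$ on each label $c\in\mathcal C_j$, and $e_j=0$ on the others. Apply Lemma 1 to the law of $X_j$ under each $Q_{j,c}$, and sum with weights $\lambda_j(c)$. This gives
$$\Phi_j\le\tfrac{14}{15}\big(V+\tau(\Phi_{j+1}-V)\big)+(4\|w_j\|_\infty)^p .$$
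When $\chi_j=1$, we average the two cases with weights $1-1/\tau$ and $1/\tau$. The terms without $w$ sum to
$$\Big(1-\frac1{15\tau}\Big)V+\frac{14}{15}(\Phi_{j+1}-V)\le\Big(1-\frac1{15\tau}\Big)\Phi_{j+1}.$$
Therefore
$$\mathbb E[\Phi_j\mid\mathcal G_{j+1}]\le\Big(1-\frac{\chi_j}{15\tau}\Big)\Phi_{j+1}+\mathbb E\big[(4\|w_j\|_\infty)^p\mid\mathcal G_{j+1}\big].\tag{8}$$

In particular, $\mathbb E\Phi_j\le(y+4[w])^p$ for all $j$. Since $(Q_xD_0)^p\le M\Phi_0$, this proves (i).

For (ii), take $w=0$, multiply (8) by $\chi_j$, and use $\chi_j\le\chi_{j+1}$. Iterating gives $\mathbb E[\chi_0\Phi_0]\le e^{-t/(15\tau)}\le e^{-p^2}$. The norm in (ii) is thus at most $2e^{-p}\le2/n$.

For (iii), let $m^*$ be the largest $|m_j(c)|$ over checkpoints $j$ and $c\in\mathcal C_j$, or zero if there are none. The first bound in (6) and Jensen's inequality give
$$\mathbb E(m^*)^p\le\frac M\tau\sum_j\mathbb E\sum_c\lambda_j(c)m_j(c)^p\le\frac M\tau\sum_j\mathbb E\Phi_{j+1}.$$
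So $\|m^*\|_p\le4(y+4[w])$. By (7), $R(D)\le y+\alpha\ell\,(m^*+\max_j\|w_j\|_\infty)$. Since $\alpha\ell=3.2p$, part (iii) follows. ∎

**Sampling error.** Consider an average of $n$ independent copies of a variable bounded in absolute value by $b$. Integrating Hoeffding's tail bound shows that its $p$-th central moment is at most
$$2(p/2)!\,(2b^2/n)^{p/2}\le\big(b\sqrt{p/n}\big)^p.\tag{9}$$
Let $F=(F_j)$ be bounded functions of an execution, with $F_j$ determined by $\mathcal G_j$. Define the perturbation
$$\mathrm{err}(F)_j(c)=(\hat Q_{j,c}-Q_{j,c})F_{j+1}$$
at checkpoints $j$ and labels $c\in\mathcal C_j$. Since $|\mathcal C_j|\le M$, applying (9) conditionally gives
$$[\mathrm{err}(F)]\le(Mt/\tau)^{1/p}\sqrt{p/n}\,\|R(F)\|_p\le4\sqrt{p/n}\,\|R(F)\|_p .\tag{10}$$

**Lemma 3.** *Let $\check f$ be the output of a sweep, including clipping and the abort rule. Let $\eta=Cp^3/n$ with $C$ large enough.*

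*(a) For every $x\in A$, each of the events $\check f(x)\le f(x)+\eta$ and $\check f(x)\ge f(x)-\eta$ has probability at least $0.4$.*

*(b) For at least half of the states $x\in A$, we have $\Pr\big(|\check f(x)-f(x)|\le15\sqrt{q/n}+\eta\big)\ge0.9$.*

*Proof.* We may assume $n\ge440^2p^3$, since otherwise $\eta\ge1$ and there is nothing to prove.

*Step 1: linearization.* The residuals $D_j=Y-Z_j$ of the algorithm satisfy $D=D[1,w]$ with $w=\mathrm{err}(D)$. They are bounded by $(1+\alpha)^\ell$, so $[w]$ is finite. By (10) and Lemma 2(iii),
$$[w]\le220p^{3/2}n^{-1/2}(1+[w]),$$
and hence $[w]\le440p^{3/2}n^{-1/2}$.

Put $D^\circ=D[1,0]$, which depends only on the design. By linearity, $w=w'+w''$, where $w'=\mathrm{err}(D^\circ)$ and $w''=\mathrm{err}(D[0,w])$. Lemma 2(iii) and (10) give
$$\|R(D[0,w])\|_p=O(p^{5/2}/\sqrt n),\qquad[w'']=O(p^3/n).$$
Since $\tilde f(x)=\hat Q_x(Y-D_0)$, we can write $\tilde f(x)-f(x)=\Lambda_x-E_x$, where
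$$\Lambda_x=(\hat Q_x-Q_x)(Y-D_0^\circ)-Q_xD_0[0,w'],$$
$$E_x=Q_xD^\circ_0+Q_xD_0[0,w'']+(\hat Q_x-Q_x)D_0[0,w].$$
Apply Lemma 2(ii), Lemma 2(i) and (9) to the three terms of $E_x$, respectively. This gives $\|\chi_0E_x\|_p=O(p^3/n)$. By Markov's inequality, (5) and the bound on aborting,
$$\Pr\big(\text{the sweep aborts, or }|E_x|>\eta/2\big)\le0.02 .\tag{11}$$
Clipping preserves each of the events in (a) and (b), so it remains to study $\Lambda_x$.

*Step 2: the median of $\Lambda_x$.* Write $\Lambda_x=\frac1n\sum_{i=1}^n\Lambda_{x,i}$. Here $\Lambda_{x,i}$ is obtained by replacing every empirical law, including those in $w'$, by the point mass at its $i$-th execution. Given the design, the $\Lambda_{x,i}$ are independent, identically distributed and centered.

The perturbation in $\Lambda_{x,i}$ has at most $\ell\le4^p$ nonzero rows, with entries bounded by $2R(D^\circ)$. Its size is thus at most $8\|R(D^\circ)\|_p=O(p)$. By Lemma 2(i), $\|\Lambda_{x,1}\|_p\le\kappa/2$ for some $\kappa=O(p)$. Outside a set of designs of probability $2^{-p}$, the conditional $p$-th moment of $\Lambda_{x,1}$ is at most $\kappa^p$.

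Fix a design with this property. Let $\sigma^2$ and $\gamma$ be the conditional variance and third absolute moment of $\Lambda_{x,1}$. Splitting at $|\Lambda_{x,1}|=2\kappa$ gives
$$\gamma\le2\kappa\sigma^2+8\kappa^32^{-p}\le2\kappa\sigma^2+8\kappa^3/n .$$
The Berry–Esseen theorem states that the distribution function of $\sqrt n\,\Lambda_x/\sigma$ is uniformly within $\gamma/(\sigma^3\sqrt n)$ of the standard normal one. There are two cases.

- If $\sigma\ge100\kappa/\sqrt n$, then $\gamma\le3\kappa\sigma^2$ and this distance is at most $0.03$. Each of $\Lambda_x\le0$ and $\Lambda_x\ge0$ has conditional probability at least $0.47$.
- Otherwise, Chebyshev's inequality gives $|\Lambda_x|\le200\kappa/n\le\eta/2$ with conditional probability at least $3/4$.

Together with (11), this proves (a).

*Step 3: the average variance of $\Lambda_x$.* Condition on the design. At a checkpoint, (7) reads $D_j=\Pi_jD_{j+1}-\alpha w_j(\phi(X_j))$, where
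$$\Pi_jF=\mathbf 1\{\phi(X_j)\in\mathcal C_j\}\big(F-\alpha\,Q[F\mid\phi(X_j)]\big).$$
Conditional expectation is an orthogonal projection, so $\Pi_j$ is a contraction of $L^2(Q)$. Therefore $Q[(D^\circ_j)^2]\le QY\le q$ for all $j$, and $Q[(Y-D_0^\circ)^2]\le4q$.

Likewise, $D_0[0,w']$ is a sum over checkpoints of the functions $-\alpha w'_j(\phi(X_j))$, each passed through a fixed linear contraction. These terms are independent and centered. Hence
$$\mathbb E\,Q\big[D_0[0,w']^2\big]\le\alpha^2\sum_{\text{checkpoints }j}\ \sum_c\lambda_j(c)\frac{Q_{j,c}[(D^\circ_{j+1})^2]}n\le\frac{\alpha^2\ell q}n\le\frac qn .$$
The two terms of $\Lambda_x$ are independent and centered given the design. Using Jensen's inequality and then removing the conditioning, we get
$$\frac1M\sum_{x\in A}\mathbb E\Lambda_x^2\le\frac{5q}n .$$
At least half of the states thus have $\mathbb E\Lambda_x^2\le10q/n$. For these states, $\Pr(|\Lambda_x|>15\sqrt{q/n})<0.05$. With (11), this proves (b). ∎

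**Conclusion of the proof of Theorem 1.** Now let $M$ be the size of the original set. If Algorithm 2 stops at step 2, its accuracy follows from Bernstein's inequality and a union bound. Its cost is $nKMk\le16p^2nK\,\Gamma(M)$.

Otherwise $M>r$ and $k>\tau$, so $M\tau+rk\le2\Gamma(M)$. There are at most $p+1$ rounds of $K$ sweeps. The abort rule limits each sweep to $O(np^4\Gamma(M))$ transitions, which proves the cost bound.

Put $\Delta=15\sqrt{q/n}+\eta$, and condition on the past at the start of a round. By Lemma 3 and Hoeffding's inequality, each of the following statements fails with probability at most $e^{-2(0.15)^2K}\le\delta/(6M)$:

- $l_x\le f(x)+\eta$, for a given remaining state $x$;
- $u_x\ge f(x)-\eta$, for a given remaining state $x$;
- $u_x-l_x\le2\Delta$, for a given state $x$ satisfying Lemma 3(b).

The sizes of the remaining sets sum to at most $2M$. So with probability at least $1-\delta$, all these statements hold in all rounds. Every removed state then has $u_x-l_x\le2\Delta$, and its midpoint is within $\Delta+\eta$ of $f(x)$. ∎

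## B Appendix: Proof of Lemma 1

For real $a,b,z$, define the nonnegative quantities
$$\Psi(z,a)=z^p-a^p-pa^{p-1}(z-a),\qquad S(a,b)=(a-b)(a^{p-1}-b^{p-1}).$$
Write $\bar a=\operatorname{sgn}(a)|a|^{p/2}$. We use two standard comparisons of Stroock–Varopoulos type. We prove them because their constants must not depend on $p$.

*First, $\Psi(z,a)\ge\frac12(\bar z-\bar a)^2$.* This is clear for $a=0$. Otherwise, by homogeneity and a change of sign, take $a=1$. For $z\ge0$, Bernoulli's inequality gives $p(z-1)\le2(z^{p/2}-1)$, so $\Psi(z,1)\ge(z^{p/2}-1)^2$. For $z<0$, we have $\Psi(z,1)\ge z^p+1\ge\frac12(|z|^{p/2}+1)^2$.

*Second, $S(a,b)\le2(\bar a-\bar b)^2$.* By symmetry and homogeneity, take $a=1\ge|b|$. For $b\ge0$, multiply the inequalities $1-b\le1-b^{p/2}$ and $1-b^{p-1}\le1-b^p\le2(1-b^{p/2})$. For $b<0$, we have $S=(1+|b|)(1+|b|^{p-1})\le2(1+|b|^{p/2})^2$.

Combining these with $(\bar a-\bar b)^2\le2(\bar z-\bar a)^2+2(\bar z-\bar b)^2$ gives
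$$S(a,b)\le8\big(\Psi(z,a)+\Psi(z,b)\big)\qquad\text{for all }a,b,z.\tag{12}$$

Define
$$J(x)=\int\Psi(e(u),v(x))\,P(x,du)=P(e^p)(x)-v(x)^p .$$
Then $\pi J=\Phi-V\ge0$. For $x,x'$ with the same label, put $a=v(x)$, $b=v(x')$ and $z=e(u)$ in (12). Integrate over $u$ against $P(x,\cdot)\wedge P(x',\cdot)$, whose mass is at least $1/\tau$. Since $\Psi\ge0$, we obtain
$$S(v(x),v(x'))\le8\tau\big(J(x)+J(x')\big).$$

Now let $a=v(X)$ and $b=v(X')$, with $X,X'$ independent of law $\pi$. Taking expectations,
$$V-\mathbb E[a^{p-1}b]=\tfrac12\,\mathbb E\,S(a,b)\le8\tau(\Phi-V).\tag{13}$$
Hölder's inequality gives $|\mathbb E[a^{p-i}b^i]|\le V$ for $0\le i\le p$. Also $\sum_{i\ge2}\binom pi\alpha^i\le e^{0.1}-1.1<0.01$. By Jensen's inequality, the binomial theorem and (13),
$$\mathbb E(a-\alpha m)^p\le\mathbb E(a-\alpha b)^p\le1.01\,V-0.1\,\mathbb E[a^{p-1}b]\le0.91\,V+0.8\,\tau(\Phi-V).$$

Finally, put $s=\alpha/4$. By convexity, every real $u$ satisfies
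$$(u-\alpha w)^p\le(1-s)^{1-p}u^p+s(4w)^p,$$
and $(1-s)^{p-1}\ge1-ps=0.975$. Apply this with $u=a-\alpha m$ and take expectations. Since $0.91/0.975=14/15$, the lemma follows. ∎
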